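\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem,tcolorbox}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtcolorbox{problemBox}{colback=white,colframe=black,boxrule=0.5pt,arc=2pt,left=4pt,right=4pt,top=4pt,bottom=4pt}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{claim}{Claim}

\begin{document}

\title{A Blossom Algorithm for Stable Roommates:\\ Logarithmically Many Waivers and Expected\\ Blocking Pairs per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a {\sc Stable Roommates} instance has no stable matching, somebody has to live with blocking pairs. Glitzner and Manlove proposed to judge a matching by the agent who is in the most blocking pairs, and guaranteed at most $\lceil d/2\rceil$ per agent for preference lists of length at most $d$. For this measure, linear growth in $d$ is unavoidable. We show that instability can nevertheless be shared so that every agent's part is logarithmic. Consider any instance with $n$ agents and strict preferences, and let $L=\min\{\lfloor\log_2 n\rfloor,\lceil 2\log_2(d+1)\rceil+1\}$. The instance can be made solvable by having each agent declare at most $L$ others unacceptable. It also admits a lottery over matchings under which \emph{every} agent is in at most $5L$ blocking pairs in expectation, and in more than $L+k$ with probability at most $18/k$. In both results, the logarithmic order is optimal in the worst case. If the acceptability graph has degeneracy $\alpha$, then there is a single matching with at most $4\alpha+2\log_2 n$ blocking pairs per agent.

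All three results come with deterministic polynomial-time algorithms. They follow from one structure theorem, which we prove through an ordinal counterpart of Edmonds' weighted matching algorithm. There is always a matching and a laminar family of odd sets, each with one root, such that every blocking pair joins the root of a set to a member of that set. The roots may be selected by an arbitrary rule, from the smaller sets to the larger ones.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In the {\sc Stable Roommates} problem with incomplete lists ({\sc sri}), agents rank acceptable partners and are to be matched in pairs. Two agents who would both rather be together than keep their assignments form a \emph{blocking pair}. Gale and Shapley \cite{GS} observed that blocking pairs cannot always be avoided, and most later work on ``almost-stable'' matchings tries to minimise their total number \cite{ABM,BMM,CHSY}.

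Glitzner and Manlove \cite{GM} asked a different question: who has to bear the instability, and how much of it must fall on one person? They introduced the \emph{minimax} objective, the largest number of blocking pairs that contain a common agent. They proved that it is {\sf NP-hard} to optimise, constructed instances on $n$ agents with optimal value $\log_3 n$, and gave an algorithm that achieves $\lceil d/2\rceil$ for lists of length at most $d$. That guarantee allows an agent to block with half of their list. We will see that it cannot be improved by more than a constant factor in general.

This does not settle what a market designer can promise to each participant. First, a blocking pair has two members, and it is harmless once either of them agrees to forgo it. A thousand blocking pairs around one agent disappear if a thousand other agents each give up a single option. We can therefore ask how many options any one agent must give up to make a matching stable. Secondly, indivisible burdens are commonly shared by drawing lots or by taking turns. If somebody must be in many blocking pairs, we can ask whether each agent can be spared this role almost all of the time.

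A bound on the total number of blocking pairs answers neither question. A few blocking pairs may still form a dense cluster, and a small average says nothing about a particular agent. In this paper, we determine the worst-case answer to both questions up to a constant factor.

\subsection{Our Contributions}

Throughout, preferences are strict, there are $n\geq 2$ agents, lists have length at most $d$, where $1\leq d<n$, and $\log$ is to base 2. We write
\begin{equation}\label{eq:L}
J=\lceil 2\log(d+1)\rceil+1\qquad\text{and}\qquad L=\min\{\lfloor\log n\rfloor,\,J\}.
\end{equation}
For every {\sc sri} instance, we compute each of the following in deterministic polynomial time.
\begin{enumerate}
\item A matching that is stable once each agent has declared at most $L$ others unacceptable. Moreover, for all $k\geq1$ simultaneously, at most $9n/k$ agents are in more than $L+k$ blocking pairs (Theorem \ref{thm:waive}).
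\item A lottery over such matchings under which each agent is in at most $5L$ blocking pairs in expectation, and in more than $L+k$ with probability at most $18/k$ (Corollary \ref{cor:lottery}). The same bounds hold as time averages over $2n\log n$ or more periods, even if preferences change arbitrarily between periods (Theorem \ref{thm:repeat}).
\item A matching with at most $4\alpha+2\log n$ blocking pairs per agent, where $\alpha$ is the degeneracy of the acceptability graph (Theorem \ref{thm:sparse}).
\end{enumerate}
One family of instances shows that the order $\log d$ in the first two results, the decay rate $1/k$, and the linear dependence on $\alpha$ are all necessary (Section \ref{sec:lower}). Glitzner and Manlove asked whether their objective can be approximated within a logarithmic factor. The third result gives such an approximation whenever the degeneracy is $O(\log n)$, and in particular on planar graphs with lists of any length. We make no such claim for general graphs.

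Our main technical contribution is the algorithm behind these results (Theorem \ref{thm:blossom}). When a sequence of proposals closes an odd cycle, we shrink the cycle into a \emph{blossom} and let one member, its \emph{root}, continue to propose. The root skips the other members of the blossom, and these skipped pairs are the only ones that can block. Blossoms are reopened when they attract proposals from outside. The algorithm works for every way of choosing roots, so the designer decides where the instability goes. Each of the three results corresponds to one such choice.

\subsection{Structure of the Paper}

Section \ref{sec:background} fixes notation and reviews earlier work. Section \ref{sec:notions} defines waivers and minimax lotteries and proves the lower bounds. We develop the blossom algorithm in Section \ref{sec:algorithm}, and apply it to general instances in Section \ref{sec:general} and to sparse instances in Section \ref{sec:sparse}. Section \ref{sec:conclusion} contains a summary and open questions.

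\section{Background}\label{sec:background}

\subsection{Formal Definitions}

\begin{definition}[{\sc sri} Instance]
An \emph{instance} $I=(A,\succ)$ consists of a simple graph $G=(A,E)$ on the set of agents, called the \emph{acceptability graph}, and a strict ranking $\succ_v$ of the neighbours of each agent $v$. We append $v$ to the end of their own list to represent being unmatched. This entry does not count towards the length of the list. We write $u\succeq_v w$ if $u\succ_v w$ or $u=w$.
\end{definition}

\begin{definition}[Matchings and Stability]
A \emph{matching} $M$ is a set of disjoint pairs from $E$. We write $M(v)$ for the partner of $v$, with $M(v)=v$ if there is none. A pair $\{v,w\}\in E$ \emph{blocks} $M$ if $w\succ_v M(v)$ and $v\succ_w M(w)$. The blocking pairs form the set $bp(M)$, and those containing $v$ form $bp_v(M)$. The matching is \emph{stable} if $bp(M)=\varnothing$, and $I$ is \emph{solvable} if it has a stable matching.
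\end{definition}

The problem {\sc Minimax-AlmostStable-sri} \cite{GM} asks for a matching that minimises $\max_v|bp_v(M)|$. The \emph{degeneracy} of $G$ is the least $\alpha$ such that every non-empty subgraph has a vertex of degree at most $\alpha$. A \emph{star} consists of a centre and a set of edges at that centre, whose other ends are its leaves.

\subsection{Related Work}

Irving \cite{Irving} gave a polynomial-time algorithm that finds a stable matching or reports that none exists. Tan \cite{Tan} showed that every instance has a \emph{stable partition}, whose odd cycles of length at least 3 are the obstruction to solvability. A stable partition can be read as a half-integral stable matching. It does not yield a lottery in the unsolvable case, because weight $1/2$ on each edge of an odd cycle is not an average of matchings.

Abraham, Bir\'o and Manlove \cite{ABM} bounded the minimum total number of blocking pairs in terms of a stable partition and proved that it is hard to approximate. Bir\'o, Manlove and McDermid \cite{BMM} treated bounded lists, and Chen et al.\ \cite{CHSY} studied the parameterised complexity. Other relaxations change the capacities of agents \cite{Glitzner} or tolerate blocking pairs whose gain in rank is small. For the latter, the tolerance must be linear in $n$ in the worst case; see Hegarty \cite{Hegarty} and the references there. The closest work to ours is \cite{GM}. Its bound of $\lceil d/2\rceil$ also applies to the quantities studied here, and we know of no earlier guarantee for every agent that is sublinear in $d$.

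Our algorithm draws on two classical ones. From Tan and Hsueh \cite{TH} we take the idea of inserting agents one at a time and following a proposal sequence until it stops or closes an odd cycle. From Edmonds \cite{Edmonds1,Edmonds2} we take alternating trees and the shrinking and expanding of blossoms. Positions in preference lists replace his dual variables. Matching theory of this kind has been used to stabilise games with transferable utility \cite{Bock}, where linear programming duality is available. Our rules for choosing roots use three standard devices: union by size, multiplicative weights \cite{AHK}, and the partition of a sparse graph into logarithmically many layers \cite{BE}. Asking for a guarantee both before and after a lottery is drawn is known in fair division as the ``best of both worlds'' \cite{AFSV}.

\section{Introducing Waivers and Minimax Lotteries}\label{sec:notions}

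\subsection{Motivation and Problem Definitions}

We first formalise the idea that one member of a blocking pair may forgo it.

\begin{definition}[Waivers]
A matching $M$ is \emph{$k$-waivable} if each pair in $bp(M)$ can be assigned to one of its two members so that no agent is assigned more than $k$ pairs.
\end{definition}

Suppose that each agent declares the other members of their assigned pairs unacceptable. This deletes exactly $bp(M)$ from $E$, so $M$ is a stable matching of the resulting instance. We obtain the following problem.

\begin{problemBox}
{\sc Minimax-Waivers-sri}\\
\textbf{Input:} {\sc sri} instance $I$.\\
\textbf{Output:} A $k$-waivable matching of $I$ with $k$ as small as possible.
\end{problemBox}

The second problem keeps the original way of counting, in which a blocking pair counts for both of its members, but allows randomisation. Blocking pairs are always those of the matching that is drawn.

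\begin{problemBox}
{\sc Minimax-Lottery-sri}\\
\textbf{Input:} {\sc sri} instance $I$.\\
\textbf{Output:} A distribution over matchings $M$ of $I$ that minimises $\max_{v\in A}\mathbb E\,|bp_v(M)|$.
\end{problemBox}

We are interested in the largest optimal values that these problems can have, and in achieving these values efficiently up to a constant factor.

\subsection{Worst-Case Lower Bounds}\label{sec:lower}

We use nested preference cycles of length 3, as in \cite[Proposition 3.4]{GM}. In that construction, agents rank their own group first. Here they rank it in the middle.

The instance $R_h$ has $3^h$ agents and complete lists. Let $R_0$ be a single agent. For $h\geq1$, take three copies $B_0,B_1,B_2$ of $R_{h-1}$, with indices modulo 3. An agent of $B_i$ first lists $B_{i+1}$ in any order, then the rest of $B_i$ as in $R_{h-1}$, and finally $B_{i-1}$ in any order.

\begin{prop}\label{prop:lower}
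Let $h\geq2$ and $n=3^h$. For every matching of $R_h$ and every integer $k$ with $1\leq k\leq(n-3)/6$, at least $n/(72k)$ agents are in $k$ or more blocking pairs.
\end{prop}

\begin{proof}
Let $j$ be the least integer such that $s=3^{j-1}\geq 2k+1$. Then $2\leq j\leq h$ and $3^j\leq18k$. Call the $n/3^j$ copies of $R_j$ in the construction \emph{blocks}, and the copies of $R_{j-1}$ \emph{parts}. Each agent lists the rest of their block consecutively. If $u$ and $v$ lie in different blocks, then exactly one of them ranks the other above their own block.

Fix a matching $M$. Call an agent \emph{high} if they rank their partner above the rest of their block. Call them \emph{low} if they are unmatched or rank their partner below the rest of their block. Every high agent has a low partner. Every block has odd size, so it contains a high or a low agent. Hence there are at least as many low agents as high ones, and there are at least $n/(2\cdot3^j)$ low agents.

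Consider a block with parts $B_0,B_1,B_2$ and a low agent $u\in B_i$. Let $\ell$ be the number of low agents in $B_i$, and let $g$ be the number of high agents in $B_{i-1}$. We claim that
\begin{equation}\label{eq:low}
|bp_u(M)|\geq(\ell-1)+(s-g).
\end{equation}
Indeed, $u$ prefers every other agent of the block to $M(u)$, and so blocks with the other $\ell-1$ low agents of $B_i$. Now let $c$ be one of the $s-g$ agents of $B_{i-1}$ who are not high. If $M(c)\notin B_i$, then $c$ prefers $u$ to $M(c)$, so $u$ blocks with $c$. If $M(c)\in B_i$, then $M(c)$ is not low and prefers $u$ to $c$, so $u$ blocks with $M(c)$. All of these pairs are distinct, which proves \eqref{eq:low}.

Call $B_i$ \emph{cheap} if one of its low agents is in fewer than $k$ blocking pairs. In that case, \eqref{eq:low} gives $g-\ell\geq s-k>s/2\geq g/2$, so $\ell<g/2$. Each part plays the role of $B_{i-1}$ for exactly one part. The number of low agents in cheap parts is therefore at most half the number of high agents, and so at most half the number of low agents. At least $n/(4\cdot3^j)\geq n/(72k)$ low agents remain, and each is in at least $k$ blocking pairs.
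\end{proof}

\begin{theorem}\label{thm:lower}
Let $h\geq 2$ and $n=3^h$. On $R_h$, the optimal value is at least
\begin{enumerate}[label=(\roman*)]
\item $(n-3)/6$ for {\sc Minimax-AlmostStable-sri};
\item $\frac1{72}\ln(n/6)$ for {\sc Minimax-Lottery-sri};
\item $\frac1{144}\ln(n/6)$ for {\sc Minimax-Waivers-sri}.
\end{enumerate}
Furthermore, for every lottery and every integer $1\leq k\leq(n-3)/6$, some agent is in at least $k$ blocking pairs with probability at least $1/(72k)$.
\end{theorem}

\begin{proof}
For (i), take $k=(n-3)/6$ in Proposition \ref{prop:lower}. Summing the proposition over $k$ shows that every matching satisfies
\[
2|bp(M)|=\sum_{v\in A}|bp_v(M)|\geq\sum_{k=1}^{(n-3)/6}\frac{n}{72k}\geq\frac n{72}\ln\frac n6.
\]
Averaging over the agents gives (ii) and (iii). The last statement follows by averaging the proposition itself.
\end{proof}

Disjoint copies of $R_h$ give the lower bounds $\Omega(d)$ in (i) and $\Omega(\log d)$ in (ii) and (iii) for lists of length $d=3^h-1$ and arbitrarily many agents.

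\section{A Blossom Algorithm for Ordinal Preferences}\label{sec:algorithm}

\subsection{Blossoms, Thresholds and Trees}

\begin{definition}[Blossoms and Root Rules]
A \emph{node} is a singleton or a blossom. The \emph{root} of a singleton $\{v\}$ is $r(\{v\})=v$. A \emph{blossom} is a set $S$ of agents, together with a root $r(S)\in S$ and a partition of $S$ into an odd number (at least 3) of nodes, called its \emph{children}. Given a partition of $A$ into \emph{top nodes}, the blossoms among these nodes and their descendants form a \emph{blossom family}.

A \emph{root rule} is a procedure that receives the children of a new blossom $S$, with all their descendants and roots, and returns any agent of $S$. A blossom family \emph{follows} the rule if the root of each of its blossoms is the agent returned by the rule.
\end{definition}

Any two blossoms of a family are nested or disjoint, and there are fewer than $n$ of them. The root of a blossom need not be the root of one of its children.

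The algorithm maintains a partition into top nodes. It also maintains a \emph{threshold} $\theta(v)$ for each agent $v$, which is an entry of $v$'s list and may be $v$ itself. \emph{Raising} a threshold moves it to an entry that is at least as good. A pair $\{v,w\}\in E$ is \emph{open} if $w\succ_v\theta(v)$ and $v\succ_w\theta(w)$. In the end, we will have $M(v)\succeq_v\theta(v)$ for all $v$, so only open pairs can block.

For disjoint nodes $Y$ and $X$, we say that $Y\to X$ is a \emph{link} if the agent $w=\theta(r(Y))$ lies in $X$ and $r(Y)\succeq_w\theta(w)$. We call $r(Y)$ the \emph{sender} and $w$ the \emph{receiver}. Informally, the root of $Y$ proposes to the agent at their threshold, who is willing to accept. Each blossom $S$ stores the thresholds $\theta_S$ that its members had when it was formed. It also stores a directed cycle through its children, whose arcs were links at that time.

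An \emph{alternating tree} is a set of top nodes with a distinguished \emph{head}. Each of its other nodes has one \emph{chosen} link to a node of the tree, and following chosen links always leads to the head. A node is \emph{even} or \emph{odd} according to the number of links on this path. We require that exactly one chosen link enters each odd node.

We also name three kinds of top nodes outside the tree. A \emph{waiting} node is a singleton that has not been processed, and whose threshold is the first entry of its list. A \emph{retired} node $X$ has $\theta(r(X))=r(X)$. A \emph{couple} consists of two nodes $X,Y$ with $\theta(r(X))=r(Y)$ and $\theta(r(Y))=r(X)$.

The following invariants hold between the steps of the algorithm.
\begin{enumerate}[label=(I\arabic*)]
\item If $S$ is a top blossom with root $p$, then $\theta$ agrees with $\theta_S$ on $S\setminus\{p\}$, and $\theta(p)\preceq_p\theta_S(p)$.
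\item Every open pair has the form $\{p,w\}$, where $p$ is the root of a blossom $S$ in the current family, $w\in S$, and $w\preceq_p\theta_S(p)$.
\item The top nodes are partitioned into waiting nodes, retired nodes, couples and at most one alternating tree.
\end{enumerate}

\subsection{Reopening Blossoms}

To \emph{dissolve} a top blossom $X$, we reset $\theta(r(X))$ to $\theta_X(r(X))$ and replace $X$ by its children. This could invalidate a link into $X$, so we single out the links for which we will avoid it. A link $Y\to X$ between top nodes is \emph{shallow} if $X$ is a singleton, or if its receiver is $r(X)$ and $r(Y)\preceq_{r(X)}\theta_X(r(X))$.

\begin{claim}\label{claim:basic}
Each of the following operations only raises a threshold inside $X$, and preserves (I1) and (I2).
\begin{enumerate}[label=(\alph*)]
\item Setting $\theta(r(X))=r(Y)$ for a shallow link $Y\to X$.
\item Dissolving a top blossom $X$. Afterwards, the stored cycle of $X$ consists of links, and each link into $X$ that was not shallow is a link into the child containing its receiver.
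\end{enumerate}
\end{claim}

\begin{proof}
In (a), the threshold is raised because $Y\to X$ is a link, and (I1) is preserved because the link is shallow. Raising a threshold never opens a pair, so (I2) is preserved.

In (b), the threshold is raised by (I1), and afterwards $\theta=\theta_X$ on $X$. The children are thus in the state they were in when $X$ was formed. Hence they satisfy (I1), and the stored cycle consists of links. A pair that was accounted for by $X$ in (I2) is no longer open, and all other blossoms remain in the family. Finally, consider a link into $X$ that was not shallow. Either its receiver's threshold is unchanged, or its receiver is $r(X)$ and prefers the sender to $\theta_X(r(X))$. In both cases it remains a link.
\end{proof}

We need two subroutines. The first turns a link between top nodes into couples.

\medskip\noindent{\sf Settle}$(Y\to X)$:
\begin{enumerate}[nosep]
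\item If the link is shallow, set $\theta(r(X))=r(Y)$ and make $X,Y$ a couple.
\item Otherwise, dissolve $X$. Write its cycle as $X_0\to X_1\to\dots\to X_{2k}\to X_0$, with the receiver in $X_0$. Settle $Y\to X_0$, and settle $X_{2i-1}\to X_{2i}$ for $1\leq i\leq k$.
\end{enumerate}

\begin{claim}\label{claim:settle}
{\sf Settle}$(Y\to X)$ preserves (I1) and (I2) and partitions $X\cup Y$ into couples. Its only changes to thresholds are raises inside $X$.
\end{claim}

\begin{proof}
Use Claim \ref{claim:basic} and induction on $|X|$. The links in the second case involve pairwise disjoint nodes, so settling one of them does not affect the others.
\end{proof}

The second subroutine handles two proposals to the same node. Its input consists of two disjoint alternating trees with heads $Y_1$ and $Y_2$, and a top node $X$ outside both trees such that $Y_1\to X$ and $Y_2\to X$ are links.

\medskip\noindent{\sf Resolve}$(X;Y_1,Y_2)$:
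\begin{enumerate}[nosep]
\item Suppose that at least one of the two links is shallow. Name the trees so that $Y_2\to X$ is shallow and, if both links are shallow, $r(X)$ prefers $r(Y_1)$ to $r(Y_2)$. Set $\theta(r(X))=r(Y_2)$. Join the trees by the chosen links $Y_1\to X\to Y_2$, with head $Y_2$.
\item Otherwise, dissolve $X$. Name the trees and write the cycle as $X_0\to\dots\to X_{2k}\to X_0$ so that the receivers of $Y_1$ and $Y_2$ lie in $X_0$ and $X_{2t}$, respectively, for some $0\leq t\leq k$. Settle $X_{2i-1}\to X_{2i}$ for $t<i\leq k$. If $t>0$, extend the first tree by the chosen links $Y_1\to X_0\to\dots\to X_{2t-1}$, making $X_{2t-1}$ its head. Call {\sf Resolve} on $X_{2t}$ and the two current heads.
\end{enumerate}

\medskip
The naming in the second case is possible because the cycle is odd. If the receivers lie in different children, then one of the two directed paths between these children has even length.

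\begin{claim}\label{claim:resolve}
{\sf Resolve}$(X;Y_1,Y_2)$ preserves (I1) and (I2), and its only changes to thresholds are raises inside $X$. It produces one alternating tree, which contains the nodes of both input trees with their parities unchanged. Every agent of $X$ ends up in this tree or in a couple. If $p$ is the root of the new head and $w=\theta(p)$, then $w\neq p$ and $\theta(w)=p$.
\end{claim}

\begin{proof}
We use induction on $|X|$. In the first case, Claim \ref{claim:basic}(a) applies. The agents $r(X)$ and $r(Y_2)$ become each other's thresholds, so $X\to Y_2$ is a link and the last statement holds. We check that $Y_1\to X$ is still a link. This is clear unless its receiver is $r(X)$. If the link was shallow, then $r(X)$ prefers $r(Y_1)$ to $r(Y_2)$ by our naming. If it was not, then $r(Y_1)\succ_{r(X)}\theta_X(r(X))\succeq_{r(X)}r(Y_2)$. Finally, $Y_1$ is two links away from the head, so parities are preserved, and exactly one chosen link enters the odd node $X$.

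In the second case, all arcs that we use are links by Claim \ref{claim:basic}(b). By Claim \ref{claim:settle}, the calls to {\sf Settle} turn $X_{2t+1},\dots,X_{2k}$ into couples without affecting any other node. The path added to the first tree has $2t$ links. Parities are therefore preserved, and one chosen link enters each new odd node. Both heads now have links into $X_{2t}$, so the inductive hypothesis applies.
\end{proof}

\subsection{The Algorithm and the Structure Theorem}

Algorithm \ref{alg:blossom} has one \emph{phase} per agent. During a phase, the root of the head moves down their list. It passes over agents who do not strictly prefer it to their thresholds, and over the members of its own node. Any other agent receives a proposal, which ends the phase, closes an odd cycle, or competes with an earlier proposal.

\begin{algorithm}[!htb]
\begin{algorithmic}[1]
\State make every agent $v$ a waiting node, with $\theta(v)$ the first entry of $v$'s list
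\For{$v\in A$}
  \State start an alternating tree whose only node is $\{v\}$
  \Loop
    \State $P\gets$ the head;\quad $p\gets r(P)$;\quad $w\gets\theta(p)$;\quad $X\gets$ the top node containing $w$
    \If{$w=p$}
      \State retire $P$ and leave the loop
    \ElsIf{$X=P$ or $p\preceq_w\theta(w)$} \Comment{Lowering step}
      \State move $\theta(p)$ down by one entry
    \ElsIf{$X$ is retired}
      \State {\sf Settle}$(P\to X)$ and leave the loop
    \ElsIf{$X$ is an even node of the tree} \Comment{Shrinking step}
      \State form a blossom $S$ from the cycle given by $P\to X$ and the tree path from $X$ to $P$
      \State store this cycle and $\theta_S$; choose $r(S)$ by the root rule; make $S$ the head
    \Else \Comment{Resolving step: $X$ is odd or in a couple}
      \State $Y\gets$ the node whose chosen link enters $X$, or the other node of the couple
      \State remove $X$ from the tree or couple, and call {\sf Resolve}$(X;P,Y)$
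    \EndIf
  \EndLoop
  \State settle every chosen link that leaves an even node, and discard the tree
\EndFor
\end{algorithmic}
\caption{Blossom algorithm for an {\sc sri} instance and a root rule}
\label{alg:blossom}
\end{algorithm}

\begin{theorem}\label{thm:blossom}
For every {\sc sri} instance and every root rule, there exist a matching $M$ and a blossom family $\mathcal B$ following the rule such that
\[
bp(M)\subseteq\bigl\{\{r(S),w\}\;:\;S\in\mathcal B,\ w\in S\bigr\}.
\]
They can be computed in polynomial time with at most $n^2$ calls to the rule.
\end{theorem}

\begin{proof}
We show that Algorithm \ref{alg:blossom} maintains the invariants and terminates quickly, and then extract the matching.

\begin{claim}\label{claim:inv}
Algorithm \ref{alg:blossom} is well defined and maintains (I1)--(I3).
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:inv}]
\renewcommand{\qedsymbol}{$\blacksquare$}
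Initially, there are no blossoms and no open pairs. If the first two tests of an iteration fail, then $X\neq P$ and $p\succ_w\theta(w)$. Thus $P\to X$ is a link and $X$ is not waiting. By (I3), the remaining cases are exhaustive. It also follows that each agent remains waiting until their own phase.

In a \emph{lowering step}, (I1) is preserved. Chosen links remain links, because none leaves $P$, and $p$ only becomes more willing to accept. The only pair that can become open is $\{p,w\}$. If it does, then $p\succ_w\theta(w)$, so we must have $X=P$. As $w\neq p$, the node $P$ is a blossom, and $w\preceq_p\theta_P(p)$ by (I1). Hence $P$ accounts for the pair in (I2).

In a \emph{shrinking step}, the path from $X$ to $P$ has positive even length, so the cycle has odd length at least 3. No threshold changes, so (I1) and (I2) hold. Chosen links that enter the cycle from outside become chosen links into $S$. They all entered even nodes, because the unique chosen link into an odd node of the path lies on the path. The remaining nodes therefore keep their parities, and we again have an alternating tree.

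In a \emph{resolving step} with $X$ odd, removing $X$ leaves two alternating trees with heads $P$ and $Y$ and unchanged parities. If $X$ is in a couple, we regard $Y$ as a tree with one node. In both cases $Y\to X$ is a link, so Claim \ref{claim:resolve} applies.

At the end of a phase, $P$ has been retired or placed in a couple. The chosen links that leave even nodes divide the other nodes of the tree into disjoint pairs. By Claim \ref{claim:settle}, settling them leaves only couples.
\end{proof}

\begin{claim}\label{claim:time}
A phase has at most $4|E|+n+1$ iterations, of which at most $n$ are shrinking steps.
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:time}]
\renewcommand{\qedsymbol}{$\blacksquare$}
By Claim \ref{claim:resolve} and the previous proof, an agent in an even node stays in an even node until the loop is left. Until then, thresholds are lowered only inside even nodes, and raised only inside the node $X$ of a resolving step, which is not even. A threshold that has been lowered is thus not raised again before the last iteration. This allows at most $2|E|$ lowering steps. By the last statement of Claim \ref{claim:resolve}, every resolving step is immediately followed by a lowering step. Every shrinking step moves at least one agent from an odd node to an even one, so there are at most $n$ such steps. One further iteration leaves the loop.
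\end{proof}

Neither subroutine forms a blossom, and a call that makes recursive calls dissolves one. As there are fewer than $n$ blossoms at any time, each iteration takes polynomial time, and so does the end of each phase. The stated running time follows.

\begin{claim}\label{claim:critical}
For every blossom $S$ formed by the algorithm and every $x\in S$, there is a perfect matching $N$ of $G[S\setminus\{x\}]$ with $N(v)\succeq_v\theta_S(v)$ for all $v\in S\setminus\{x\}$.
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:critical}]
\renewcommand{\qedsymbol}{$\blacksquare$}
We use induction on $|S|$. Write the stored cycle as $X_0\to\dots\to X_{2k}\to X_0$ with $x\in X_0$. For $1\leq i\leq k$, match the sender and the receiver of the stored link $X_{2i-1}\to X_{2i}$. Both obtain a partner at least as good as their threshold in $\theta_S$. Each child now contains exactly one agent who is matched or equal to $x$. If the child $X$ is a blossom, the inductive hypothesis matches its other agents $v$ so that $N(v)\succeq_v\theta_X(v)$. Since (I1) held when $S$ was formed, $\theta_X(v)\succeq_v\theta_S(v)$.
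\end{proof}

Let $\mathcal B$ be the final blossom family. It follows the rule, since the descendants of a blossom do not change while it exists. Every top node is now retired or in a couple. Match the two roots of each couple, and leave the roots of retired nodes unmatched. Inside each top blossom $S$, add the matching of Claim \ref{claim:critical} for $x=r(S)$. By (I1), the resulting matching satisfies $M(v)\succeq_v\theta(v)$ for every agent $v$. Every blocking pair is therefore open, and (I2) completes the proof.
\end{proof}

\section{Logarithmic Guarantees in General Graphs}\label{sec:general}

\subsection{Covering the Blocking Pairs by Stars}

An agent can lie in linearly many nested blossoms, so we should change the root only rarely. We will do so when the size of the blossom passes a power of 2. To obtain bounds in terms of $d$, we treat all very large blossoms alike and keep their roots far apart in $G$.

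Recall $J$ and $L$ from \eqref{eq:L}. For $1\leq j\leq L$, let $q_j=2^j$ if $j<J$, and let $q_j=d$ if $j=J$. In either case, $q_j\leq n$.

\begin{prop}\label{prop:stars}
Let $I$ be an {\sc sri} instance and let $<_1,\dots,<_L$ be linear orders on $A$. In polynomial time, we can compute a matching $M$ and families of stars $\mathcal F_1,\dots,\mathcal F_L$ in $G$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every blocking pair of $M$ is an edge of one of the stars.
\item The stars of $\mathcal F_j$ are vertex-disjoint, and each has at most $2q_j$ edges.
\item Each star of $\mathcal F_j$ has a \emph{pool} of at least $q_j$ agents, and its centre is the first agent of this pool under $<_j$. Different stars of $\mathcal F_j$ have disjoint pools.
\end{enumerate}
\end{prop}

\begin{proof}
The \emph{level} of a node $S$ is $\min\{\lfloor\log|S|\rfloor,J\}$. For a blossom, this lies between 1 and $L$. We use the following root rule for a blossom $S$ of level $j$. If exactly one child has level $j$, then $S$ \emph{inherits} the root of that child. Otherwise, we call $S$ \emph{fresh}, select a pool $Q(S)\subseteq S$, and let $r(S)$ be the first agent of $Q(S)$ under $<_j$. For $j<J$, the pool is $S$. For $j=J$, the pool consists of the first $d$ eligible agents of $S$ under $<_J$. Here an agent is \emph{eligible} if, for every fresh proper descendant $S'$ of level $J$, they lie outside $Q(S')$ and have distance more than 2 from $r(S')$ in $G$.

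We check that there are enough eligible agents. The blossoms of level $J$ within $S$, including $S$, form a rooted tree. Its leaves are disjoint sets of size at least $2^J$, so there are at most $t=|S|/2^J$ of them. The fresh blossoms of this tree are its leaves and its branching nodes. There are at most $2t-1$ of these, and $S$ is one of them. Each of the others excludes at most $d+(d^2+1)\leq2^{J-1}$ agents. At least $|S|-(2t-2)2^{J-1}=2^J\geq d$ agents remain.

Apply Theorem \ref{thm:blossom} with this rule. For a fresh blossom $S\in\mathcal B$, pass from $S$ to its parent for as long as the parent inherits from the current blossom, and let $T(S)$ be the last blossom reached. The resulting chains partition $\mathcal B$, and the blossoms of a chain share their level and their root. If $S$ has level $j$, put into $\mathcal F_j$ the star formed by all edges of $G$ from $r(S)$ to $T(S)$, with pool $Q(S)$. Property (i) follows from Theorem \ref{thm:blossom}. For $j<J$, we have $2^j\leq|S|\leq|T(S)|<2^{j+1}$. For $j=J$, the pool has $d$ agents and the star has at most $d$ edges. This proves the size bounds.

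To prove disjointness, let $S'$ and $S$ be distinct fresh blossoms of level $j$. If $T(S')$ and $T(S)$ are disjoint, then so are the stars and the pools. Otherwise, we may assume that $T(S')\subset T(S)$. Every blossom above $S$ in its chain has only one child of level $j$, and $T(S')$ is not in that chain. Hence $T(S')$ is a proper descendant of $S$. The fresh blossom $S$ thus has a child of level $j$, and so it has at least two. This gives $|S|\geq2^{j+1}$, which forces $j=J$. By eligibility, the two pools are disjoint and the two centres have distance more than 2. The stars are therefore vertex-disjoint.
\end{proof}

Let $C_j$ be the set of centres in $\mathcal F_j$. By (ii), an agent is a leaf of at most one star in each family, so
\begin{equation}\label{eq:load}
|bp_v(M)|\leq L+\sum_{j\,:\,v\in C_j}2q_j\qquad\text{for all }v\in A.
\end{equation}
For $1\leq k<d$, let $\Lambda(k)$ be the set of levels $j\in\{1,\dots,L\}$ with $q_j>k/4$. If $L=J$, this set contains $J$. The other levels contribute at most $\sum_{2^j\leq k/4}2^{j+1}\leq k$ to the sum in \eqref{eq:load}. Consequently,
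\begin{equation}\label{eq:tail}
|bp_v(M)|>L+k\ \Longrightarrow\ v\in\bigcup_{j\in\Lambda(k)}C_j,
\qquad\text{and}\qquad
\sum_{j\in\Lambda(k)}\frac1{q_j}\leq\frac8k+\frac1d\leq\frac9k.
\end{equation}
For $k\geq d$, no agent can be in more than $L+k$ blocking pairs, so this range needs no argument below.

\begin{theorem}\label{thm:waive}
Every {\sc sri} instance has an $L$-waivable matching in which, for every $k\geq1$, at most $9n/k$ agents are in more than $L+k$ blocking pairs. The matching and the waivers can be computed in polynomial time.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:stars} with any orders. For each blocking pair, choose a star that has it as an edge, and assign the pair to its leaf. No agent is assigned more than $L$ pairs. The pools are disjoint, so $|C_j|\leq n/q_j$, and the second statement follows from \eqref{eq:tail}.
\end{proof}

\subsection{Lotteries and Repeated Markets}

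By \eqref{eq:load}, it remains to ensure that each agent is rarely the centre of a large star. It is tempting to draw roots uniformly from their pools. However, whether a blossom survives to the end can depend on its root, so the surviving roots need not be uniform. We instead let agents take turns, giving the role to the member of the pool who has had it least often.

\begin{theorem}\label{thm:repeat}
Let $I_1,I_2,\dots$ be arbitrary {\sc sri} instances on the same $n$ agents, with lists of length at most $d$, revealed one at a time. There is a deterministic algorithm that computes, in polynomial time per period, a matching $M_t$ of $I_t$ with the properties in Theorem \ref{thm:waive}, such that for every $T\geq2n\log n$, every agent $v$ and every $k\geq1$,
\[
\frac1T\sum_{t=1}^T|bp_v(M_t)|\leq5L
\qquad\text{and}\qquad
\frac1T\,\bigl|\{t\leq T:|bp_v(M_t)|>L+k\}\bigr|\leq\frac{18}k.
\]
\end{theorem}

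\begin{proof}
Let $\gamma_j(v)$ count the periods so far in which $v$ belonged to $C_j$. In each period, let $<_j$ sort the agents by non-decreasing $\gamma_j$, and apply Proposition \ref{prop:stars}. The proof of Theorem \ref{thm:waive} holds for any orders, so it applies to every $M_t$.

Consider the potential $\Phi_j=\sum_{v\in A}2^{\gamma_j(v)}$, which is initially $n$. In one period, it increases by $\sum_{c\in C_j}2^{\gamma_j(c)}$. If $c\in C_j$ has pool $Q$, then $c$ minimises $\gamma_j$ over $Q$, and so
\[
2^{\gamma_j(c)}\leq\frac1{q_j}\sum_{v\in Q}2^{\gamma_j(v)}.
\]
The pools are disjoint, so the increase is at most $\Phi_j/q_j$. After $T$ periods, $2^{\gamma_j(v)}\leq\Phi_j\leq n(1+1/q_j)^T$ for every $v$. Using $T\geq2n\log n$ and $q_j\leq n$, we obtain
\[
\gamma_j(v)\leq\log n+\frac{T}{q_j\ln2}\leq\frac{T}{2q_j}+\frac{3T}{2q_j}=\frac{2T}{q_j}.
\]
Summing \eqref{eq:load} over the periods gives at most $LT+\sum_{j=1}^L2q_j\gamma_j(v)\leq5LT$ blocking pairs for $v$. By \eqref{eq:tail}, the number of periods in which $v$ is in more than $L+k$ blocking pairs is at most $\sum_{j\in\Lambda(k)}\gamma_j(v)\leq18T/k$.
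\end{proof}

\begin{corollary}\label{cor:lottery}
For every {\sc sri} instance, we can compute in deterministic polynomial time a lottery over $L$-waivable matchings $M$ such that, for every agent $v$ and every $k\geq1$,
\[
\mathbb E\,|bp_v(M)|\leq5L\qquad\text{and}\qquad\Pr\bigl[\,|bp_v(M)|>L+k\,\bigr]\leq\frac{18}k.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:repeat} to $\lceil2n\log n\rceil$ copies of the instance, and take the uniform distribution over the periods.
\end{proof}

Together with Theorem \ref{thm:lower}, these results show that the worst-case optimal values of {\sc Minimax-Waivers-sri} and {\sc Minimax-Lottery-sri} are both $\Theta(\log d)$ as a function of the list length, and both $\Theta(\log n)$ as a function of the number of agents.

\section{Approximating Minimax Matchings in Sparse Graphs}\label{sec:sparse}

We return to the original minimax objective, with one matching and no waivers. In a sparse graph, every blossom has a member with few neighbours inside it. Choosing such a member as the root keeps the stars small, and it remains to limit how often the root changes.

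\begin{theorem}\label{thm:sparse}
If the acceptability graph of an {\sc sri} instance has degeneracy $\alpha$, then a matching $M$ with $\max_v|bp_v(M)|\leq4\alpha+2\log n$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $G_1=G$. While $G_i$ has a vertex, let the \emph{layer} $A_i$ consist of the vertices of degree at most $4\alpha$ in $G_i$, and let $G_{i+1}=G_i-A_i$. The average degree of $G_i$ is at most $2\alpha$, so $A_i$ contains at least half of its vertices. Hence there are at most $1+\log n$ layers.

For a node $S$, let $\lambda(S)$ be the least index of a layer that meets $S$. Our root rule takes a largest child $X$ among those with $\lambda(X)=\lambda(S)$, and sets $r(S)=r(X)$. By induction, $r(S)\in A_{\lambda(S)}$. Let $M$ and $\mathcal B$ be given by Theorem \ref{thm:blossom}, and fix an agent $v\in A_i$.

Every blossom with root $v$ lies within $G_i$, where $v$ has at most $4\alpha$ neighbours. These blossoms therefore account for at most $4\alpha$ blocking pairs of $v$ in total.

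Any other blocking pair of $v$ joins $v$ to the root of a blossom containing $v$. Let $\{v\}=S_0\subset S_1\subset\cdots$ be the nodes that contain $v$, and suppose that $r(S_t)\neq r(S_{t-1})$. Then either $\lambda(S_t)<\lambda(S_{t-1})$, or the rule chose another child at least as large as $S_{t-1}$, in which case $|S_t|\geq2|S_{t-1}|$. Each alternative occurs at most $\log n$ times. Thus at most $2\log n$ agents other than $v$ are roots of these nodes.
\end{proof}

\begin{corollary}
On acceptability graphs of degeneracy $\alpha$, {\sc Minimax-AlmostStable-sri} has a polynomial-time $(4\alpha+2\log n)$-approximation algorithm. On planar graphs, the factor is at most $20+2\log n$.
\end{corollary}

\begin{proof}
If Irving's algorithm \cite{Irving} finds a stable matching, return it. Otherwise, the optimal value is at least 1, and we return the matching of Theorem \ref{thm:sparse}. Planar graphs have degeneracy at most 5.
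\end{proof}

\section{Conclusion}\label{sec:conclusion}

A roommates market can force some agent into linearly many blocking pairs. We showed that no agent ever has to waive more than logarithmically many of them, or be in more than logarithmically many in expectation. Table \ref{table:results} collects the bounds.

\begin{table}[!htb]
\centering
\small
\caption{Worst-case guarantees per agent in {\sc sri}, where $L=O(\log d)$ is defined in \eqref{eq:L} and $\alpha$ is the degeneracy. All upper bounds are achieved in polynomial time. The lower bounds follow from Theorem \ref{thm:lower}.}
\label{table:results}
\begin{tabular}{lccc}
\toprule
Quantity & From \cite{GM} & This paper & Lower bound\\
\midrule
Waived pairs & $\lceil d/2\rceil$ & $L$ (Theorem \ref{thm:waive}) & $\Omega(\log d)$\\
Expected blocking pairs & $\lceil d/2\rceil$ & $5L$ (Corollary \ref{cor:lottery}) & $\Omega(\log d)$\\
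Blocking pairs in one matching & $\lceil d/2\rceil$ & $4\alpha+2\log n$ (Theorem \ref{thm:sparse}) & $\Omega(\alpha)$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds extend to lists with ties under weak stability, since a pair whose members both strictly gain still blocks after ties are broken. They do not promise a matching of maximum cardinality. For the last two rows, this is unavoidable: \cite[Proposition 3.6]{GM} gives a tree whose unique maximum matching puts one agent in $n/2-1$ blocking pairs.

We leave two questions open.
\begin{enumerate}
\item Is the term $\log n$ in Theorem \ref{thm:sparse} needed? In particular, is the optimal value of {\sc Minimax-AlmostStable-sri} bounded by a constant on planar graphs?
\item What is the correct leading constant in the worst-case number of waivers? Our bounds leave a large gap, and Theorem \ref{thm:blossom} permits many root rules besides those used here.
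\end{enumerate}

\end{document}
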